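# Sharp Stability for Persistent Homology Rank Functions in One and Several Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank functions record the same information as persistence diagrams in a form suited to functional data analysis. Wang, García-Redondo, Faugère, Henselman-Petrusek and Monod proved that they are stable in $L^1$ and $L^2$ under the 1-Wasserstein distance, and asked for a multiparameter extension. We determine the modulus of continuity of the rank function, from the $q$-Wasserstein distance to $L^p$, at every barcode and every scale, up to absolute constants. If $pq>2$, the modulus is always infinite. If $pq\le2$, it is governed by the clustering of births and deaths, and for finite barcodes we compute its leading coefficient exactly. We then show that the threshold $pq\le 2$ persists in any number of parameters. There we obtain bounds, on a bounded window, with optimal dependence on both the size of the perturbation and the pointwise dimension of the module.

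## 1 Introduction

Topological data analysis summarizes data through algebraic invariants, chief among them *persistent homology*. A summary can support inference only if it is *stable*, so that small errors in the data cause small errors in the summary. In practice one also needs to know how large those errors can be.

The *rank function* is among the oldest representations of persistent homology (Frosini, 1992). As an element of a function space, it can be analyzed by functional statistical methods (Robins and Turner, 2016). Unlike the barcode, it extends directly to several parameters (Carlsson and Zomorodian, 2009). Wang et al. (2024) justified its use in inference by bounding the $L^1$ and $L^2$ distances between rank functions in terms of the 1-Wasserstein distance between diagrams. Their $L^2$ constant grows with the number of bars. They left the multiparameter case open, although one of their two applications takes place there.

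In this work we replace their bound by a two-sided estimate, valid at every barcode and every scale, and we identify all exponents for which stability holds (Theorem 5). For finite barcodes we find the exact stability constant for small perturbations (Theorem 10). We also answer the multiparameter question, with bounds of optimal order that involve neither the number of generators nor the number of cells (Theorem 14).

Section 2 fixes notation and recalls the result that we improve. Section 3 states the single-parameter results and Section 4 the multiparameter ones. Section 5 discusses what remains open. All proofs are in Appendix A, and Appendix B relates our results to recent work on persistence landscapes.

## 2 Preliminaries: Persistent Homology

This section collects the definitions and earlier results that we need. Throughout, $1\le p<\infty$, $1\le q\le\infty$ and $1/q+1/q'=1$. The letter $C$ denotes an absolute constant, which may change from line to line, and $\asymp$ denotes equality up to absolute constant factors.

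### 2.1 Persistence Modules, Rank Functions and Barcodes

An *$n$-parameter persistence module* is a functor $M$ from $(\mathbb R^n,\preceq)$, with the product order, to finite-dimensional vector spaces over a fixed field. We write $\dim M\le w$ if $\dim M(x)\le w$ for all $x$, where $w\ge1$ is an integer.

**Definition 1** (Rank Function). The *rank function* of $M$, also called its *rank invariant*, is
$$\beta^M(x,y)=\operatorname{rank}M(x\preceq y),\qquad x\preceq y .$$

Until Section 4 we take $n=1$. Then $M$ is a direct sum of interval modules (Crawley-Boevey, 2015), whose intervals are the *bars* of $M$. Like Wang et al. (2024), we assume that every bar is bounded. We allow infinitely many bars.

We discard one-point bars and write the remaining countably many as $[b_i,d_i)$. This affects none of the distances below. Almost everywhere,
$$\beta^M=\sum_i\mathbb 1_{T(b_i,d_i)},\qquad T(b,d):=\{(x,y):b\le x\le y<d\}.$$
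We put $\ell_i=d_i-b_i$, $\ell=(\ell_i)_i$ and $R=\sup_i\ell_i$.

### 2.2 Metrics and Stability

**Metrics on Barcodes.** A *matching* of $M$ and $N$ is a countable family of pairs $((b_i,d_i),(b_i',d_i'))$ with $b_i\le d_i$ and $b_i'\le d_i'$. Its off-diagonal first entries must list the bars of $M$, and its off-diagonal second entries those of $N$.

**Definition 2.** The *cost* of a matching is the $\ell^q$ norm of the family of all differences $b_i-b_i'$ and $d_i-d_i'$. The *$q$-Wasserstein distance* $W_q(M,N)$ is the infimum of the costs. The case $q=\infty$ is the bottleneck distance.

**Metrics on Rank Functions.** We use the $L^p$ norm for Lebesgue measure on $\{x\le y\}$. For an exponentially weighted measure, Skraba and Turner (2020) showed that rank functions are Lipschitz exactly when $p=q=1$. For the unweighted measure, the following is known.

**Theorem 3** (Wang et al., 2024). *Let $M$ have $m<\infty$ bars, let $p\in\{1,2\}$, and suppose $W_1(M,N)\le1$. Then $\|\beta^M-\beta^N\|_p\le C_{M,p}\,W_1(M,N)^{1/p}$, where*
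$$C_{M,1}=2R+2,\qquad C_{M,2}=2\max\{(2(R+1)m)^{1/2},\,2^{-1/2}\}.$$

## 3 Sharp $L^p$-Stability of Rank Functions

In this section we compute the best possible stability bound at a module $M$, namely its *modulus of continuity*
$$\omega_{p,q}(M,\varepsilon):=\sup\{\|\beta^M-\beta^N\|_p: W_q(M,N)\le\varepsilon\},\qquad\varepsilon>0 .$$

### 3.1 Stability Under the $q$-Wasserstein Distance

For $p>1$, a perturbation has the greatest effect when it moves many endpoints across the same place. The next definition measures how far this is possible with a given budget.

**Definition 4.** A *cluster* is a nonempty finite set $S$ of bars of $M$, where repeated bars count as distinct. Let $\ell(S)$ be the length of its shortest bar. Its *spread* $\operatorname{sp}(S)$ is the smaller of the diameter of its births and the diameter of its deaths.

A *packing* is a finite family of disjoint clusters $S_\alpha$ with radii $r_\alpha\ge\operatorname{sp}(S_\alpha)$. Its *cost* and its *value* are
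$$\Big(\sum_\alpha|S_\alpha|\,r_\alpha^q\Big)^{1/q}\qquad\text{and}\qquad\sum_\alpha|S_\alpha|^p\,\ell(S_\alpha)\,r_\alpha .$$
Let $\Gamma(\varepsilon)\in[0,\infty]$ be the supremum of the values of packings of cost at most $\varepsilon$. The *clustering constant* of $M$ is $\Lambda_{p,q}(M,\varepsilon):=\Gamma(\varepsilon)/\varepsilon$.

**Theorem 5** (Sharp Wasserstein Stability for Rank Functions). *Let $M$ be any persistence module with bounded bars, and let $\varepsilon>0$.*

*(a) If $pq\le2$, then*
$$\tfrac1{10}\big(\Lambda_{p,q}(M,\varepsilon)\,\varepsilon+\varepsilon^2\big)\ \le\ \omega_{p,q}(M,\varepsilon)^p\ \le\ C\big(\Lambda_{p,q}(M,\varepsilon)\,\varepsilon+\varepsilon^2\big).$$

*(b) If $pq>2$, then $\omega_{p,q}(M,\varepsilon)=\infty$.*

Thus the upper bound in (a) cannot be improved by more than an absolute factor, at any module or any scale.

**Remark 6.** The clustering constant has a closed form when either exponent equals 1:
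$$\Lambda_{p,1}(M,\varepsilon)=\sup\{|S|^{p-1}\ell(S):|S|\operatorname{sp}(S)\le\varepsilon\},\qquad\Lambda_{1,q}(M,\varepsilon)=\|\ell\|_{q'}.\tag{3.1}$$
In both cases Hölder's inequality gives "$\le$". For "$\ge$", use one cluster of radius $\varepsilon/|S|$ in the first case and one-bar clusters in the second.

**Corollary 7.** *Let $pq\le2$ and let $M$ have at least one bar.*

*(a) Either $\omega_{p,q}(M,\varepsilon)=\infty$ for all $\varepsilon$, or $\omega_{p,q}(M,\varepsilon)/\varepsilon^{1/p}$ stays between two positive constants for $\varepsilon\le1$. So continuity at $M$ forces Hölder continuity at $M$, with exponent exactly $1/p$.*

*(b) If $\dim M\le w$ and $R<\infty$, then for every $N$,*
$$\|\beta^M-\beta^N\|_p^p\le C\big(w^{p-1}R\,W_1(M,N)+W_1(M,N)^2\big).$$

**Example 8.** Let $\varepsilon\le1$. For $m$ copies of the bar $[0,1)$, formula (3.1) gives $\omega_{2,1}^2\asymp m\varepsilon$. For the bars $[i/m,1+i/m)$, $1\le i\le m$, it gives
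$$\Lambda_{2,1}=\max\{k\le m:k(k-1)\le m\varepsilon\},\qquad\text{so}\qquad\omega_{2,1}^2\asymp\varepsilon+\sqrt m\,\varepsilon^{3/2}.$$
Theorem 3 gives order $m\varepsilon$ for both modules. They have the same bar lengths and the same maximal dimension, so no bound in terms of these quantities can be sharp for both.

### 3.2 Explicit and Exact Constants

We have not optimized the constant $C$ in Theorem 5. If clustering is ignored, a short refinement of the argument of Wang et al. (2024) gives explicit constants.

**Proposition 9.** *Let $pq\le2$, define $\theta\in[q,\infty]$ by $1/\theta=p-1/q$, and put $E=2^{1/q'}W_q(M,N)$. If $\|\ell\|_\theta<\infty$, then*
$$\|\beta^M-\beta^N\|_p^p\le\|\ell\|_\theta\,E+\tfrac12E^2 .$$

The constants of Theorem 3 may therefore be replaced by the smaller numbers $R+\frac12$ and $(\sum_i\ell_i+\frac12)^{1/2}$.

For small perturbations of a finite barcode we can find the best constant. A *birth class* is the set of all bars with a given birth, and a *death class* is defined likewise. The two kinds are counted separately, so each bar lies in two classes. For a class $S$ with lengths $\ell_1\ge\dots\ge\ell_k$, put
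$$\kappa(S):=\max\Big\{\sum_{j=1}^k\big(j^p-(j-1)^p\big)\ell_ju_j:\ u_1\ge\dots\ge u_k\ge0,\ \|u\|_q\le1\Big\}.$$

**Theorem 10** (Exact Local Stability Constant). *If $M$ has finitely many bars and $pq\le2$, then*
$$\lim_{\varepsilon\to0}\frac{\omega_{p,q}(M,\varepsilon)^p}{\varepsilon}=\big\|(\kappa(S))_S\big\|_{q'},$$
*where $S$ ranges over all birth and death classes.*

**Remark 11.** If the births are distinct and the deaths are distinct, the limit is $2^{1/q'}\|\ell\|_{q'}$, which equals $R$ for $q=1$. At a generic barcode, the best $L^2$ constant in Theorem 3 therefore tends to $\sqrt R$ as the perturbation shrinks, whatever the number of bars.

## 4 Stability in Multiparameter Persistent Homology

We now turn to finitely presented $n$-parameter modules, for any $n\ge1$.

### 4.1 Metrics on Multiparameter Modules

Barcodes are no longer available, so we measure perturbations on filtrations. A *complex* $K$ is a finite-dimensional chain complex with a homogeneous basis of *cells*. A function $f$ from the cells to $\mathbb R^n$ is *monotone* if $f(\sigma')\preceq f(\sigma)$ whenever $\sigma'$ occurs in $\partial\sigma$. Homology in a chosen degree then gives a module
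$$\mathrm H(f):x\mapsto\mathrm H(\{f\preceq x\}).$$
We write $\|f-g\|_q$ for the $\ell^q$ norm over all cells and all coordinates.

**Definition 12.** Let $d_q(M,N)$ be the infimum of $\sum_{a=1}^r\|f_a-g_a\|_q$ over all finite chains
$$M\cong\mathrm H(f_1),\qquad\mathrm H(g_a)\cong\mathrm H(f_{a+1}),\qquad\mathrm H(g_r)\cong N,$$
where $f_a,g_a$ are monotone functions on a common complex $K_a$.

This adapts a construction of Bjerkevik and Lesnick (2021). Allowing only two-term complexes, that is, presentations, gives their *$q$-presentation distance* $d^q_{\mathcal I}$. They show that $d^q_{\mathcal I}$ equals $W_q$ for $n=1$ and equals the interleaving distance for $q=\infty$. By definition,
$$d_q\le d^q_{\mathcal I}\qquad\text{and}\qquad d_q(\mathrm H(f),\mathrm H(g))\le\|f-g\|_q .$$
Our upper bounds therefore apply both to presentation distances and to perturbations of cellular multifiltrations.

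We compare rank invariants on the window
$$\Omega:=\{(x,y)\in[0,1]^n\times[0,1]^n:x\preceq y\}.$$
Other cubes follow by translation and scaling. Some window is necessary when $n\ge2$, because the interval module on $[0,\varepsilon)\times[0,L)^{n-1}$ is within distance $\varepsilon$ of zero for every $L$.

**Earlier Stability Results.** Rank invariants are known to be stable in the matching distance (Cerri et al., 2013; Landi, 2018), in its $\ell^q$ variants (Bjerkevik and Lesnick, 2021), and in the erosion distance (Patel, 2018; Puuska, 2020). None of these is an $L^p$ distance.

Closest to our setting, Feng, Wachira and Wei (2026) prove that bounded features on a finite grid, such as capped ranks, are Lipschitz in $d^1_{\mathcal I}$ after averaging over translations of the grid. Their counting argument is close to a proof of the case $p=q=1$ below. Likewise, the case $q=\infty$ of Theorem 14(b) can be derived from erosion stability. Our contribution is the full range of exponents, the removal of any dimension bound on $N$ when $pq\le2$, and the optimal order of the bounds.

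### 4.2 Stability of Rank Invariants

Put $\gamma(x,y)=\min_j(y_j-x_j)$ and $\Omega_\delta=\Omega\cap\{\gamma\ge\delta\}$. We first control the truncation to $\Omega_\delta$. This is the multiparameter analogue of the truncation that Wang et al. (2024) used for $n=1$ and $q=\infty$.

**Proposition 13** (Stability for Truncated Rank Invariants). *Let $\dim M\le w$, $d_q(M,N)\le\varepsilon$ and $\delta>0$. Then*
$$\|\beta^M-\beta^N\|^p_{L^p(\Omega_\delta)}\le2n\big(w+(2\varepsilon/\delta)^q\big)^{p-1/q}\,\varepsilon .$$
*For $q=\infty$ we assume $2\varepsilon<\delta$ and read $(2\varepsilon/\delta)^q$ as $0$.*

**Theorem 14** (Sharp Stability for Rank Invariants). *Let $\dim M\le w$ and $d_q(M,N)\le\varepsilon$, with $\varepsilon>0$.*

*(a) If $pq\le2$, then*
$$\|\beta^M-\beta^N\|^p_{L^p(\Omega)}\le Cn^2\big(w^{p-1/q}\varepsilon+\varepsilon^{pq}\big).$$

*(b) If also $\dim N\le w$, then for all $p$ and $q$,*
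$$\|\beta^M-\beta^N\|^p_{L^p(\Omega)}\le(2^{p+1}+3)\,n\,w^{p-1/q}\varepsilon .$$

*These statements are sharp, even with $d^q_{\mathcal I}$ in place of $d_q$:*

*(c) For all $w$ and $\varepsilon$, the left side of (a) can be at least $2^{-n-3}(w^{p-1/q}\varepsilon+\varepsilon^{pq})$. For $\varepsilon\le w^{1/q}$, the left side of (b) can be at least $2^{-n}w^{p-1/q}\varepsilon$.*

*(d) If $pq>2$, then $N\mapsto\|\beta^M-\beta^N\|_{L^p(\Omega)}$ is unbounded on every ball around every $M$.*

For the Hilbert space norm used in functional data analysis, (a) gives the following. For monotone functions $f,g$ on any finite complex, with $\dim\mathrm H(f)\le w$,
$$\|\beta^{\mathrm H(f)}-\beta^{\mathrm H(g)}\|^2_{L^2(\Omega)}\le Cn^2\big(w\,\|f-g\|_1+\|f-g\|_1^2\big).$$

## 5 Discussion

We have determined the $L^p$-stability of single-parameter rank functions up to absolute constants. Their sensitivity in $L^2$ comes from bars with nearly equal births or nearly equal deaths. The condition $pq\le2$ marks the limit of stability in every number of parameters. In particular, $L^2$ rank functions are not stable under the 2-Wasserstein distance, although truncation or a dimension bound on both modules restores stability.

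Two questions remain. First, Theorem 14 is sharp over the class $\dim M\le w$, whereas Theorem 5 is sharp at each individual module. We do not know a multiparameter analogue of the clustering constant. Second, we have not determined the best absolute constants in Theorem 5 or the best dependence on $n$ in Theorem 14.

## Appendix A: Proofs

We write $F=\beta^M-\beta^N$. Given a matching, put
$$\ell_i=d_i-b_i\ge0,\qquad h_i=|b_i-b_i'|+|d_i-d_i'|,\qquad D_i=T(b_i,d_i)\,\triangle\,T(b_i',d_i').$$
Then $\|h\|_q$ is at most $2^{1/q'}$ times the cost of the matching. As in Wang et al. (2024), the starting point is the inequality $|F|\le\sum_i\mathbb 1_{D_i}$.

### A.1 Single-Parameter Stability

**Lemma 15.** *For any real $b,d,b',d'$, put $h=|b-b'|+|d-d'|$. Then $T(b,d)\,\triangle\,T(b',d')$ has area at most $(d-b)_+h+h^2/2$.*

*Proof.* Let $L=\max(d,d')-\min(b,b')$, so that $L\le(d-b)_++h$. Both triangles lie in $T(\min(b,b'),\max(d,d'))$, which has area $L_+^2/2$. Both contain $T(\max(b,b'),\min(d,d'))$, which has area $(L-h)_+^2/2$. The difference of these areas is $\int_{L-h}^Lt_+\,dt$. This is nondecreasing in $L$ and equals the claimed bound at $L=(d-b)_++h$. ∎

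*Proof of Proposition 9.* Fix a matching. By Minkowski's inequality and Lemma 15,
$$\|F\|_p\le\sum_i\big(h_i(\ell_i+h_i/2)\big)^{1/p}.$$
Hölder's inequality with $p=1/q+1/\theta$ gives $\|F\|_p^p\le\|h\|_q\,\|\ell+h/2\|_\theta$. Since $\theta\ge q\ge1$, the last factor is at most $\|\ell\|_\theta+\|h\|_q/2$. Now take the infimum over matchings. ∎

For Theorem 5 we must account for the overlaps of the sets $D_i$. Let $J=\{i:0<h_i<\ell_i\}$, which indexes a set of bars of $M$. Put
$$G_b:=\int_{\mathbb R}\int_0^\infty\#\{i\in J:|x-b_i|\le h_i,\ t\le\ell_i\}^p\,dt\,dx,$$
and define $G_d$ in the same way with $d_i$ in place of $b_i$.

**Lemma 16.** *For $p\le2$,*
$$\|F\|_p^p\le6\Big[\Big(\sum_ih_i^{2/p}\Big)^p+G_b+G_d\Big].$$

*Proof.* For $i\notin J$, the area of $D_i$ is at most $\frac32h_i^2$ by Lemma 15. For $i\in J$, every $(x,y)\in D_i$ satisfies $0\le y-x\le2\ell_i$. It also satisfies $|x-b_i|\le h_i$ or $|y-d_i|\le h_i$. Use the coordinates $(x,\frac{y-x}2)$ for the first alternative and $(y,\frac{y-x}2)$ for the second. Minkowski's inequality gives
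$$\|F\|_p\le(3/2)^{1/p}\sum_ih_i^{2/p}+(2G_b)^{1/p}+(2G_d)^{1/p}.$$
Raising to the power $p$ costs a factor $3^{p-1}\le3$. ∎

**Lemma 17.** *For $pq\le2$, the ratio $\Gamma(\varepsilon)/\varepsilon$ is nondecreasing in $\varepsilon$, and $\Gamma(2\varepsilon)\le8\,\Gamma(\varepsilon)$.*

*Proof.* Multiplying all radii of a packing by $t\ge1$ multiplies its cost and its value by $t$. This proves the first claim.

For the second, bisect an interval of length $r_\alpha$ that contains the births, or the deaths, of $S_\alpha$. This yields $S_\alpha'\subset S_\alpha$ with $|S_\alpha'|\ge|S_\alpha|/2$ and spread at most $r_\alpha/2$. The packing $(S_\alpha',r_\alpha/2)$ has at most half the original cost and at least $2^{-p-1}\ge1/8$ of the original value. ∎

The main step converts an arbitrary perturbation into a packing. Its last part is a Vitali-type covering argument in which sets are ordered by cardinality.

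**Lemma 18.** *If $pq\le2$ and $\|h\|_q\le E$ with $0<E<\infty$, then $G_b,G_d\le192\,\Gamma(4E)$.*

*Proof.* By symmetry it suffices to treat $G_b$. By monotone convergence we may assume that $J$ is finite and nonempty.

*Step 1: separating lengths.* For $s\in\mathbb Z$, let $J_s=\{i\in J:2^s\le\ell_i<2^{s+1}\}$, and write $s(i)=s$ for $i\in J_s$. Put
$$\nu_s(x)=\#\{i\in J_s:|x-b_i|\le h_i\}.$$
Split the $t$-integral at the powers of 2. Minkowski's inequality in $\ell^p(\mathbb Z)$ with weights $2^s$ then gives
$$G_b\le\int\sum_s2^s\Big(\sum_{a\ge0}\nu_{s+a}\Big)^pdx\le\Big(\sum_{a\ge0}2^{-a/p}\Big)^p\sum_s2^s\int\nu_s^p\,dx\le12\sum_s2^s\int\nu_s^p\,dx .$$

*Step 2: charging overlaps to bars.* For $i\in J$, define
$$S_i=\{j\in J_{s(i)}:|b_j-b_i|\le2h_i\},\qquad k_i=\min\{|S_i|,\lfloor(E/h_i)^q\rfloor\}\ge1,\qquad v_i=2^{s(i)}k_i^{p-1}.$$
Fix $s$ and $x$, and list the $\nu=\nu_s(x)$ indices counted there by increasing $h_i$. If $i$ is the $a$th index, then $S_i$ contains the first $a$ indices, and $(\nu+1-a)h_i^q\le E^q$. Hence $k_i\ge\min(a,\nu+1-a)$. Summing over the list,
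$$\sum_ik_i^{p-1}\ge\int_0^\nu\min(t,\nu-t)^{p-1}dt=\frac2p\Big(\frac\nu2\Big)^p\ge\frac{\nu^p}4 .$$
Each $i$ is counted on an $x$-interval of length $2h_i$. Together with Step 1, this gives
$$G_b\le96\,\Sigma,\qquad\Sigma:=\sum_{i\in J}h_iv_i .$$

*Step 3: extracting a packing.* It remains to prove $\Sigma\le2\,\Gamma(4E)$. Put $\tau=\Sigma/(2E^q)$, and call $i$ *heavy* if $v_i\ge\tau h_i^{q-1}$. The other indices contribute at most $\tau E^q=\Sigma/2$ to $\Sigma$, so
$$\sum_{i\text{ heavy}}h_iv_i\ge\Sigma/2.\tag{A.1}$$
Note that $\operatorname{sp}(S_i)\le4h_i$ and $\ell(S_i)\ge2^{s(i)}$.

Suppose first that some set $A$ of heavy indices has pairwise disjoint sets $S_i$ and satisfies $\sum_{i\in A}k_ih_i^q\ge E^q/2$. Each term is at most $E^q$, so after shrinking $A$ the sum lies in $[E^q/2,E^q]$. For each $i\in A$, take $k_i$ bars from $S_i$ and give them radius $4h_i$. This packing has cost at most $4E$, and its value is at least
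$$4\sum_{i\in A}k_iv_ih_i\ge4\tau\sum_{i\in A}k_ih_i^q\ge\Sigma .$$

Now suppose that no such $A$ exists. Then $k_i=|S_i|$ for every heavy $i$. Indeed, otherwise $k_i=\lfloor(E/h_i)^q\rfloor\ge\frac12(E/h_i)^q$, and $A=\{i\}$ would qualify.

Go through the heavy indices by decreasing $k_i$, and select $i$ whenever $S_i$ is disjoint from the sets already selected. By our assumption, the selected indices $\alpha$ satisfy $\sum_\alpha k_\alpha h_\alpha^q<E^q/2$.

Assign each heavy $i$ to a selected $\alpha$ with $S_i\cap S_\alpha\ne\emptyset$ and $k_i\le k_\alpha$. Then $s(i)=s(\alpha)$, so $v_i\le v_\alpha$. Let $P_\alpha$ be the set of indices assigned to $\alpha$. When $J_{s(\alpha)}$ is ordered by birth, each $S_i$ with $i\in P_\alpha$ is a run of at most $k_\alpha$ consecutive indices that contains $i$ and meets the run $S_\alpha$. Therefore $|P_\alpha|\le3k_\alpha$.

Put $\rho_\alpha=k_\alpha^{-1}\sum_{i\in P_\alpha}h_i$. By Hölder's inequality, $k_\alpha\rho_\alpha^q\le3^{q-1}\sum_{i\in P_\alpha}h_i^q$. Give $S_\alpha$ the radius $r_\alpha=\max(4h_\alpha,\rho_\alpha)$. Then
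$$\sum_\alpha k_\alpha r_\alpha^q\le\tfrac12(4E)^q+3^{q-1}E^q\le(4E)^q .$$
By (A.1), this packing has value at least
$$\sum_\alpha k_\alpha v_\alpha\rho_\alpha\ge\sum_{i\text{ heavy}}h_iv_i\ge\Sigma/2 .\qquad∎$$

*Proof of Theorem 5.* Adding $k$ copies of the bar $[0,\varepsilon k^{-1/q})$ to $M$ gives a module $N$ with
$$W_q(M,N)\le\varepsilon,\qquad\|F\|_p^p=\tfrac12k^{p-2/q}\varepsilon^2 .$$
Letting $k\to\infty$ proves (b). Taking $k=1$ shows that $\omega_{p,q}(M,\varepsilon)^p\ge\varepsilon^2/2$.

For the lower bound in (a), take a packing of cost at most $\varepsilon/2$. If the births of $S_\alpha$ lie in an interval $[a,a+r_\alpha]$, move them all to $a-r_\alpha$. This raises the rank function by $|S_\alpha|$ on the rectangle
$$[a-r_\alpha,a)\times[a,a+\ell(S_\alpha))$$
and lowers it nowhere. Otherwise the deaths of $S_\alpha$ lie in an interval of length $r_\alpha$, and we move them to the right in the symmetric way.

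Each moved endpoint travels at most $2r_\alpha$, so the resulting module $N$ has $W_q(M,N)\le\varepsilon$. All changes have the same sign and $t\mapsto t^p$ is superadditive, so $\|F\|_p^p$ is at least the value of the packing. By Lemma 17,
$$\omega_{p,q}(M,\varepsilon)^p\ge\max\{\Gamma(\varepsilon)/8,\ \varepsilon^2/2\}\ge(\Gamma(\varepsilon)+\varepsilon^2)/10 .$$

For the upper bound, let $W_q(M,N)\le\varepsilon$. Since $2^{1/q'}<2$, some matching has $\|h\|_q\le2\varepsilon$. As $2/p\ge q$, we have $(\sum_ih_i^{2/p})^p=\|h\|_{2/p}^2\le4\varepsilon^2$. Lemmas 16, 18 and 17 now give
$$\|F\|_p^p\le6\big(4\varepsilon^2+384\,\Gamma(8\varepsilon)\big)\le C\big(\varepsilon^2+\Gamma(\varepsilon)\big).\qquad∎$$

*Proof of Corollary 7.* By Lemma 17, $\Gamma$ is either finite everywhere or infinite everywhere. One-bar packings and monotonicity give
$$0<R\le\Lambda_{p,q}(M,\varepsilon)\le\Lambda_{p,q}(M,1)\qquad(\varepsilon\le1).$$
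Part (a) now follows from Theorem 5.

For (b), let $S$ be a cluster with $|S|=k$ and $k\operatorname{sp}(S)\le\varepsilon$. Some interval of length $\ell(S)+\varepsilon/k$ meets every bar of $S$ in length at least $\ell(S)$. Integrating $\dim M$ over it gives $k\,\ell(S)\le w(R+\varepsilon/k)$. If $k>w$, it follows that
$$k^{p-1}\ell(S)\le k^{p-2}w(R+\varepsilon/k)\le w^{p-1}R+\varepsilon .$$
If $k\le w$, the same final bound is immediate. By (3.1), $\Lambda_{p,1}(M,\varepsilon)\le w^{p-1}R+\varepsilon$, and Theorem 5 applies. ∎

*Proof of Theorem 10.* Implied constants in this proof may depend on $M$. Let $W_q(M,N)\le\varepsilon$, where $\varepsilon<1$ is so small that distinct endpoints of $M$ are more than $4\varepsilon$ apart. Take a matching of cost at most $\varepsilon+\varepsilon^2$.

The pairs with $\ell_i=0$ contribute at most $\sum_ih_i^{2/p}=O(\varepsilon^{2/p})=o(\varepsilon^{1/p})$ to $\|F\|_p$. We may therefore omit them, after which $|F|$ is bounded by the number of bars of $M$.

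Let $U$ be the $2\varepsilon$-neighborhood of the set of endpoints of $M$. The set $U\times U$ contributes $O(\varepsilon^2)$ to $\|F\|_p^p$, and $F$ vanishes where neither coordinate lies in $U$.

Suppose $y\notin U$. Then $F(x,y)=0$ unless $x$ is within $2\varepsilon$ of the birth $b$ of some birth class $S$. In that case, almost everywhere,
$$|F(x,y)|=\#\{i\in S:x\text{ lies between }b\text{ and }b_i',\ 0<y-b<\ell_i\}.$$
Put $u_i=|b_i'-b|$ for $i\in S$, and let $u^*$ be the decreasing rearrangement of $u$. Combine the two sides of $b$ by superadditivity. The contribution of this region to $\|F\|_p^p$ is then at most
$$\begin{aligned}\int_0^\infty\!\!\int_0^\infty\#\{i\in S:u_i>s,\ \ell_i>t\}^p\,ds\,dt&\le\int_0^\infty\!\!\int_0^\infty\min\big(\#\{i\in S:u_i>s\},\#\{i\in S:\ell_i>t\}\big)^p\,ds\,dt\\&=\sum_j\big(j^p-(j-1)^p\big)\ell_ju_j^*\ \le\ \kappa(S)\,\|u\|_q ,\end{aligned}$$
where the lengths in the last sum are in decreasing order. Death classes are symmetric. Summing over all classes with Hölder's inequality proves that the upper limit is at most $\|(\kappa(S))_S\|_{q'}$.

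For the converse, move births to the left and deaths to the right. Within each class, use a multiple of a vector attaining $\kappa(S)$, with larger displacements for longer bars. Choose the multiples to give total cost $\varepsilon$ and equality in Hölder's inequality. Every estimate above is then an equality up to $O(\varepsilon^2)$. ∎

### A.2 Multiparameter Stability

For a single-parameter module $P$, let $\overline P$ agree with $P$ on $[0,1)$ and vanish elsewhere. Its bars arise from those of $P$ by applying the nearest-point map $\pi:[-\infty,\infty]\to[0,1]$ to the endpoints. All barcodes below are finite, so optimal matchings exist.

The next lemma applies the interpolation argument of Skraba and Turner (2020) to image persistence (Cohen-Steiner et al., 2009).

**Lemma 19.** *Let $A\subset B$ be subcomplexes of $K$. For a monotone function $u:K\to\mathbb R$, put*
$$I^u(s)=\operatorname{im}\big(\mathrm H(A\cap\{u\le s\})\to\mathrm H(B\cap\{u\le s\})\big).$$
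*Then $W_q(\overline{I^u},\overline{I^v})\le\|u-v\|_q$ for all monotone $u,v$.*

*Proof.* Subdivide the segment from $u$ to $v$ at the finitely many points where the order of the cell values changes. By the triangle inequality, it suffices to treat one piece. We may thus assume that a single enumeration $\sigma_1,\sigma_2,\dots$ of the cells, with faces first, is nondecreasing for both $u$ and $v$.

Let $K_i$ consist of the first $i$ cells. In the chosen degree, let $Z_i$ be the cycles of $A\cap K_i$ and let $Y_i$ be the boundaries of $B\cap K_i$. The image at stage $i$ is $V_i=Z_i/(Z_i\cap Y_i)$.

Adding a cell enlarges at most one of $Z_i$ and $Y_i$, and by at most one dimension. So $V_{i-1}\to V_i$ is either injective with cokernel of dimension at most 1, or surjective with kernel of dimension at most 1. Hence each index is an endpoint of at most one bar of $V$.

A bar $[i,j)$ of $V$ yields the possibly empty bar $[\pi u(\sigma_i),\pi u(\sigma_j))$ of $\overline{I^u}$, with right endpoint 1 if $j=\infty$. All bars of $\overline{I^u}$ arise this way, and the same holds for $v$. Matching corresponding bars uses each cell at most once, so the cost is at most $\|u-v\|_q$. ∎

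Write $\mathbf 1=(1,\dots,1)$ and $M_z(s)=M(z+s\mathbf 1)$ for $z\in\mathbb R^n$. Then $\mathrm H(f)_z=\mathrm H(u)$, where $u(\sigma)=\max_j(f(\sigma)_j-z_j)$, and the map $f\mapsto u$ is 1-Lipschitz in $\ell^q$. Applying Lemma 19 with $A=B=K$ along a chain gives
$$W_q(\overline{M_z},\overline{N_z})\le d_q(M,N).\tag{A.2}$$

*Proof of Proposition 13.* We may assume $\delta<1$, since otherwise $\Omega_\delta$ is a null set. The bound is continuous in $\varepsilon$, so we may also assume $d_q(M,N)<\varepsilon$. Put $\Theta=w+(2\varepsilon/\delta)^q$.

*Step 1: a pointwise bound.* We claim that
$$d_q(M,P)\le\varepsilon\quad\Longrightarrow\quad\beta^P\le\Theta\ \text{ on }\Omega_\delta.\tag{A.3}$$
For $(x,y)\in\Omega_\delta$ we have $\beta^P(x,y)\le\beta^P(x,x+\delta\mathbf 1)$. The right side counts the bars of $\overline{P_x}$ that contain $[0,\delta]$. In an optimal matching with $\overline{M_x}$, each such bar either has a partner containing $\delta/2$, or has an endpoint displaced by at least $\delta/2$. There are at most $w$ bars of the first kind. By (A.2), there are at most $(2\varepsilon/\delta)^q$ of the second. This proves (A.3).

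*Step 2: changing one coordinate.* Let $f,g$ be monotone functions on $K$ that differ in only one coordinate, say $f=(u,\hat f)$ and $g=(v,\hat f)$. Suppose $d_q(M,\mathrm H(f))\le\varepsilon$, and put $\eta=\|u-v\|_q$.

Write $x=(s,\hat x)$ and $y=(t,\hat y)$. Fix $\hat x,\hat y\in[0,1]^{n-1}$ such that every coordinate of $\hat y-\hat x$ is at least $\delta$. Take $A=\{\hat f\preceq\hat x\}$ and $B=\{\hat f\preceq\hat y\}$ in Lemma 19. For $0\le s\le t<1$,
$$\beta^{\mathrm H(f)}(x,y)=\operatorname{rank}\big(\mathrm H(A\cap\{u\le s\})\to\mathrm H(B\cap\{u\le t\})\big)=\beta^{\overline{I^u}}(s,t),$$
and likewise for $g$ and $v$. By (A.3), the bar lengths $\ell_i$ of $\overline{I^u}$ satisfy
$$\sum_i(\ell_i-\delta)_+=\int_0^{1-\delta}\beta^{\overline{I^u}}(s,s+\delta)\,ds\le\Theta .$$
Every term is at most 1, so $\|((\ell_i-\delta)_+)_i\|_{q'}\le\Theta^{1/q'}$.

By Lemma 19, there is a matching of $\overline{I^u}$ and $\overline{I^v}$ with at most $2|K|$ pairs and with $\|h\|_q\le2\eta$. The set $T(b,d)\cap\{t-s\ge\delta\}$ is a translate of $T(b,d-\delta)$. Lemma 15 and Hölder's inequality therefore give
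$$\int_{t-s\ge\delta}\big|\beta^{\overline{I^u}}-\beta^{\overline{I^v}}\big|\le\sum_i\big((\ell_i-\delta)_+h_i+\tfrac12h_i^2\big)\le2\Theta^{1/q'}\eta+4|K|\eta^2 .$$
The pairs $(\hat x,\hat y)$ form a set of measure at most 1. Integrating over them yields
$$\|\beta^{\mathrm H(f)}-\beta^{\mathrm H(g)}\|_{L^1(\Omega_\delta)}\le2\Theta^{1/q'}\eta+4|K|\eta^2.\tag{A.4}$$

*Step 3: summing along a chain.* Take a chain as in Definition 12 with $\varepsilon_a=\|f_a-g_a\|_q$ and $\sum_a\varepsilon_a\le\varepsilon$. Cut the segment from $f_a$ to $g_a$ into $L$ equal parts, and traverse each part one coordinate at a time. This takes $nL$ steps, each of size at most $\varepsilon_a/L$.

Every coordinate of an intermediate function is a convex combination of the corresponding coordinates of $f_a$ and $g_a$. So the function is monotone and lies within $\varepsilon_a$ of $f_a$. Its homology is thus within $\varepsilon$ of $M$, and (A.4) applies to every step. Hence
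$$\|F\|_{L^1(\Omega_\delta)}\le2n\Theta^{1/q'}\varepsilon+\frac{4n}L\sum_a|K_a|\,\varepsilon_a^2 .$$
Let $L\to\infty$. Since $|F|\le\Theta$ on $\Omega_\delta$ by (A.3), and $p-1+1/q'=p-1/q$, the proposition follows. ∎

*Proof of Theorem 14.* Take $\delta=3\varepsilon w^{-1/q}$. Proposition 13 gives
$$\int_{\Omega_\delta}|F|^p\le2^{p+1}n\,w^{p-1/q}\varepsilon.\tag{A.5}$$
The set $\Omega\setminus\Omega_\delta$ has measure at most $n\delta$. Under the hypothesis of (b) we have $|F|\le w$, so this set contributes at most $3n\,w^{p-1/q}\varepsilon$. This proves (b).

*Part (a).* Write $\gamma=\gamma(x,y)$. We have $\beta^M\le w$ and
$$\beta^N(x,y)\le\beta^N(x,x+\gamma\mathbf 1)\le w+|F(x,x+\gamma\mathbf 1)|.$$
Hence $|F(x,y)|\le w+|F(x,x+\gamma\mathbf 1)|$, and since $p\le 2$,
$$\int_{\Omega\setminus\Omega_\delta}|F|^p\le6n\,w^{p-1/q}\varepsilon+2\int_\Omega|F(x,x+\gamma\mathbf 1)|^p\,dx\,dy.\tag{A.6}$$

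Split $\Omega$ into $n^2$ pieces according to the index $j$ minimizing $y_j-x_j$ and the index $i$ minimizing $x_i$. On each piece, use as coordinates

- $s=x_i$ and $t=s+\gamma$;
- the $n-1$ entries of $z=x-s\mathbf 1$ other than $z_i=0$;
- the $n-1$ entries of $y$ other than $y_j$.

This change of variables preserves measure. The last $2n-2$ coordinates lie in $[0,1]$, and $0\le s\le t\le1$. The integrand becomes $|F(z+s\mathbf 1,z+t\mathbf 1)|^p$. Therefore
$$\int_\Omega|F(x,x+\gamma\mathbf 1)|^p\,dx\,dy\le n^2\sup_z\big\|\beta^{\overline{M_z}}-\beta^{\overline{N_z}}\big\|_p^p.\tag{A.7}$$

Fix $z$. By (A.2), there is a matching of $\overline{M_z}$ and $\overline{N_z}$ with $\|h\|_q\le2\varepsilon$ and with all endpoints in $[0,1]$. We bound the terms in Lemma 16. Since $h_i\le2$ and $0\le2/p-q\le1$,
$$\Big(\sum_ih_i^{2/p}\Big)^p\le\Big(2\sum_ih_i^q\Big)^p\le C\varepsilon^{pq}.$$

Next, number the bars of $\overline{M_z}$ by decreasing length. Their total length is at most $w$, so $\ell_j\le\min(1,w/j)$. Every finite set $S$ of positive integers satisfies $|S|^p\le p\sum_{j\in S}j^{p-1}$. Applying this inside the integrals defining $G_b$ and $G_d$ gives
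$$G_b,\,G_d\le4\sum_jj^{p-1}\ell_jh_j\le8\varepsilon\,\big\|\big(j^{p-1}\min(1,w/j)\big)_j\big\|_{q'}.$$
The last norm is at most $2w^{p-1/q}$. For $q=1$ this follows directly from $p\le2$. For $q>1$, the condition $pq\le2$ gives $(2-p)q'\ge2$, so
$$\sum_{j\le w}j^{(p-1)q'}+w^{q'}\sum_{j>w}j^{-(2-p)q'}\le2w^{(p-1)q'+1}.$$
By Lemma 16, the supremum in (A.7) is at most $C(w^{p-1/q}\varepsilon+\varepsilon^{pq})$. Together with (A.5) and (A.6), this proves (a).

*Parts (c) and (d).* Let $0<h\le1$ and $e_1=(1,0,\dots,0)$. We use two perturbations of presentations.

1. Let $M$ be free on $w$ generators at the origin, and obtain $N$ by moving them to $he_1$. Then $\dim N\le w$ and $d^q_{\mathcal I}(M,N)\le w^{1/q}h$. We have $|F|=w$ on $\Omega\cap\{x_1<h\}$, so $\|F\|^p_{L^p(\Omega)}\ge2^{-n}w^ph$.

2. Let $M$ be arbitrary. Obtain $N$ by adding $k$ generators at the origin, each killed by its own relation at $he_1$. Moving these relations to the origin recovers $M$, so $d^q_{\mathcal I}(M,N)\le k^{1/q}h$. Here $\|F\|^p_{L^p(\Omega)}=2^{-n}k^ph^2$.

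If $\varepsilon\le w^{1/q}$, the first construction with $h=\varepsilon w^{-1/q}$ gives at least $2^{-n}w^{p-1/q}\varepsilon$. This is the claim about (b). In this range $w^{p-1/q}\varepsilon$ is the larger of the two terms in (a), so the claim about (a) follows too.

If $pq\le2$ and $\varepsilon>w^{1/q}$, then $\varepsilon^{pq}$ is the larger term. The second construction with $h=1$ and $k=\lfloor\varepsilon^q\rfloor\ge\varepsilon^q/2$ gives at least $2^{-n-2}\varepsilon^{pq}$. This completes (c).

For (d), use the second construction with $h=\min(\varepsilon,1)\,k^{-1/q}$ and let $k\to\infty$. ∎

## Appendix B: Relation to Persistence Landscapes

The persistence landscape of Bubenik (2015) is
$$\lambda_k^M(t)=\sup\{r\ge0:\beta^M(t-r,t+r)\ge k\},$$
with $\sup\emptyset=0$. Bubenik and Zhao (2025) and Bubenik (2026) prove that landscapes are 1-Lipschitz into $L^1$ and $L^p$, respectively. To do so they replace the usual ground metric on bars by one adapted to landscapes.

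For $p=1$ the two representations are directly comparable. Summing over the superlevel sets of the rank functions and substituting $(x,y)=(t-r,t+r)$ gives
$$\|\lambda^M-\lambda^N\|_1=\tfrac12\|\beta^M-\beta^N\|_1 .$$
In our notation, the theorem of Bubenik and Zhao thus says that $\|F\|_1\le\sum_i\operatorname{area}(D_i)$ for every matching.

For $p>1$ there is no such identity. Repeating every bar of $M$ and $N$ exactly $k$ times multiplies the $L^p$ distance between landscapes by $k^{1/p}$, but multiplies the distance between rank functions by $k$. Stability of landscapes therefore does not imply stability of rank functions. The additional effect of overlapping bars is what the clustering constant in Theorem 5 measures.
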